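\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Distributed Online Optimization with an Aggregative Variable: Minimax Regret without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online optimization with an aggregative variable, the local losses may be nonconvex as long as their sum is convex. This paper asks what is lost when the sum is nonconvex too. The losses are smooth in a $d$-dimensional aggregate, and each link carries $b$ bits per round. For $N\ge T^{1/4}$ agents on a graph of diameter $\Delta$, an algorithm with per-agent static regret $\tO(\sqrt{\Delta T}+T(bT)^{-2/d})$ is given. For a fixed number of agents, the regret is $\tO(\sqrt T+T(bT)^{-1/d})$. Both rates are shown to be minimax optimal up to logarithmic factors, and neither exponent depends on the dimension of the decisions. Thus a large population behaves like a small team whose aggregate has half the dimension. With short messages, the $\sqrt T$ rate of convex problems survives exactly when $d\le4$ for a large population, and exactly when $d\le2$ for a small team. Dynamic regret bounds that need neither convexity nor a gradient variation term are also derived.
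\end{abstract}

\section{Introduction}

In online optimization, a decision is made before the loss that evaluates it is known. When the decision is split among the agents of a network, each agent controls one part and sees one term of the loss, and must learn the rest from its neighbors.

Often the agents affect one another only through a low-dimensional summary, such as the centroid of a robot formation or the total load on a power line. Li, Yi and Xie \cite{LYX} modeled this by local losses $f_{i,t}(x_i,\nu(x))$, where $\nu(x)\in\R^d$ is an aggregative variable. Their online distributed gradient tracking algorithm (O-DGT) exchanges $2d$ numbers per round, however large the decisions are. They observe that only the global loss has to be convex.

This remaining condition cannot be checked by any one agent, and it fails in the presence of obstacles, on/off devices or prescribed formations. In centralized online learning in fixed dimension, randomization can replace convexity. In a network, however, randomizing well requires global information. The question of this paper is therefore the following. \emph{With messages as short as those of O-DGT, what is the best possible regret when the global loss is not convex?}

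\subsection{Related Works}

Static aggregative optimization was introduced in \cite{LXH}. Quantized \cite{CL}, projection-free \cite{WY} and accelerated \cite{Liu} algorithms followed, and the online problem was treated in \cite{LYX,CCN}. All of these assume a convex or strongly convex global loss. Without convexity, convergence to stationary points was obtained in \cite{CMN}. Offline problems with nonconvex agents and a convex cost on the aggregate are nearly convex for large $N$ \cite{AE,Wang,Bonnans}. Searching a grid of aggregates, with a linear program at each grid point, was used for large games in \cite{CKRW}.

In the centralized setting, regret $\tO(\sqrt T)$ is attainable for nonconvex Lipschitz losses \cite{Krichene,SN}, and imperfect feedback was studied in \cite{Heliou}. Communication costs have been analyzed for finitely many experts \cite{KLR} and for static convex problems \cite{VWW,Ghadiri}. A natural way to keep messages short in the present problem is to test one value of the aggregate per round, as in a Lipschitz bandit, for which the rate is $T^{(d+1)/(d+2)}$ \cite{KSU}. Both rates obtained here are smaller for every $d$. No earlier regret bound against the global optimum seems to be available for nonconvex aggregative losses over finite-rate links.

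\subsection{Our Contributions}

For one-bit links and bounded diameter, the minimax exponent of the static regret is shown to be
\[
\max\Big\{\frac12,\,1-\frac2d\Big\}\ \text{ if } N\ge T^{1/4},\qquad
\max\Big\{\frac12,\,1-\frac1d\Big\}\ \text{ if } N\ge2 \text{ is fixed}.
\]
Theorems \ref{t1} and \ref{t2} give the upper bounds for every bit rate, and Theorem \ref{t3} gives matching lower bounds. The two regimes differ for a simple reason. One of two agents can subtract itself from the aggregate and see its partner, so the global loss can be any smooth function of $2d$ variables. In a large population, dividing a given aggregate among the agents is nearly a convex problem, and only $d$ nonconvex variables remain.

The upper bounds rest on two steps. First, a recursive algorithm needs only polylogarithmically many samples from a Gibbs distribution per run at each time scale. Second, one sample is drawn using a grid of spacing $\sqrt\epsilon$ rather than $\epsilon$, where $\epsilon$ is the regret per round.

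Several ideas are borrowed. Using a weaker learner to limit the range of the experts' gains resembles the width reduction of Peng and Zhang \cite{PZ}, and interleaving to remove delay is due to \cite{WO}. The paraboloid envelopes are those of Lasry and Lions \cite{LL}, and square-root grids appear in indefinite quadratic programming \cite{Vavasis}. The $1/N^2$ rounding error is the Shapley--Folkman effect of \cite{Wang,Bonnans}. Ellipsoids and rejection sampling were combined in \cite{Chewi}.

\emph{Notations:} Write $[k]=\{1,\dots,k\}$, let $\|\cdot\|$ be the Euclidean norm, and let $Z=[-1,1]^d$. The gradient in the second argument is $\nabla_2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$ and on the largest local dimension, and $\tO(\cdot)$ also hides powers of $\log(NT)$. Whenever $N$ is said to be fixed, constants may further depend on $N$ and on the parameter $Q$ below.

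\section{Preliminaries}

\subsection{Problem Formulation}

Agent $i\in[N]$ privately knows a set $X_i$ and a map $\psi_i$. Let $X=\prod_iX_i$ and
\begin{align}
f_t(x)=\frac1N\sum_{i=1}^Nf_{i,t}(x_i,\nu(x)),\qquad \nu(x)=\frac1N\sum_{i=1}^N\psi_i(x_i).
\end{align}
This is the loss of \cite{LYX} divided by $N$. In round $t$, agent $i$ chooses $x_{i,t}\in X_i$, then learns the function $f_{i,t}$, and then sends at most $b\ge1$ bits to each out-neighbor. The losses are fixed in advance. The agents may use private randomness, and local computation is not charged. The static and dynamic regrets are
\begin{align}
\mathcal R_T^s=\sum_{t=1}^Tf_t(x_t)-\min_{u\in X}\sum_{t=1}^Tf_t(u),\qquad
\mathcal R_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),
\end{align}
where $x_t^*$ is a global minimizer of $f_t$.

\begin{assumption}\label{a1}
For all $i$ and $t$:
\begin{enumerate}
\item $X_i\subseteq[-1,1]^{n_i}$ is nonempty and compact, and $\psi_i:X_i\to Z$ is $1$-Lipschitz;
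\item $f_{i,t}:X_i\times\R^d\to\R$ is $1$-Lipschitz in each argument, and $|f_{i,t}|\le1$ on $X_i\times Z$;
\item $\nabla_2f_{i,t}(x_i,\cdot)$ exists and is $1$-Lipschitz for each $x_i$.
\end{enumerate}
\end{assumption}

After rescaling and subtracting constants, these conditions follow from \cite[Assumption 1]{LYX}. No set or function is required to be convex.

\begin{example}
Let $X_i=[-1,1]$, let $\psi_i$ be the identity, and let $f_{i,t}(x_i,z)=(z-z^2)/4$, continued along its tangents outside $[-1,1]$. If O-DGT starts with every $x_i=1$, it never moves. Its regret is $T/2$, although the losses are constant in time.
\end{example}

\subsection{Graph Theory}

Two network models are used. All numerical parameters are public.

\begin{assumption}\label{a2}
The graph is fixed, undirected and connected, with diameter $\Delta$. Each agent knows its parent and children in a breadth-first spanning tree rooted at agent $1$.
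\end{assumption}

\begin{assumption}\label{a3}
The graphs are directed and may vary in time. Their union over any $Q$ consecutive rounds is strongly connected.
\end{assumption}

In a \emph{call}, each agent supplies $B$ numbers of $O(\log(NT))$ bits, and all agents learn the entrywise sum. A broadcast is a special case.

Under Assumption \ref{a2}, take $B=b\Delta$. Pipelining $\Delta$ packets of $b$ numbers up and down the tree completes a call in $\tO(\Delta)$ rounds. Any sweep up and down the tree with $O(1)$ numbers per edge takes the same order of time, and is also counted as a call.

Under Assumption \ref{a3}, take $B=b$. Flooding by bitwise OR delivers one agent's $b$ bits to everyone in $NQ$ rounds. For fixed $N$, a call therefore takes $\tO(1)$ rounds.

\section{Main Results}

This section treats many agents, then few agents, and finally the lower bounds.

\subsection{The Case with Many Agents}

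The algorithm is described in \emph{steps}, with $\tO(1)$ calls between consecutive steps. A step will be implemented by a batch of rounds.

Replace $X_i$ by a $1/T$-net $Y_i\subseteq X_i$ with $\ln|Y_i|=O(\log T)$, and let $Y=\prod_iY_i$. This changes the best total loss by at most $2$. A \emph{mixed profile} $\mu$ consists of a distribution $\mu_i$ on each $Y_i$. Put
\[
\nu(\mu)=\frac1N\sum_i\E_{\mu_i}\psi_i(x_i),\qquad f_t(\mu,w)=\frac1N\sum_i\E_{\mu_i}f_{i,t}(x_i,w).
\]
Let $\KL(\mu\|\mu')$ be the average of the agents' relative entropies, and write $\KL(\mu)$ when $\mu'$ is uniform. For a learning rate $\eta$, define
\begin{align}
H_t(w,z)=\min_\mu\Big\{\sum_{r\le t}f_r(\mu,w)+t\|\nu(\mu)-z\|+\frac{\KL(\mu)}\eta\Big\}.\label{H}
\end{align}
Write $F_{i,t}=\sum_{r\le t}f_{i,r}$. The minimax theorem and the Gibbs variational formula give
\begin{align}
H_t(w,z)&=\max_{\|\lambda\|\le t}\{A_t(w,\lambda)-\langle\lambda,z\rangle\},\label{dual}\\
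A_t(w,\lambda)&=-\frac1{\eta N}\sum_i\ln\Big(\frac1{|Y_i|}\sum_{x_i\in Y_i}e^{-\eta[F_{i,t}(x_i,w)+\langle\lambda,\psi_i(x_i)\rangle]}\Big).\nonumber
\end{align}
Thus $A_t$ and its gradient are sums of locally known terms.

Each $z\in Z$ is an \emph{expert}, with \emph{score} $\Psi_t(z)=H_t(z,z)$. To follow $z$, the agents find a nearly optimal price $\lambda$ in (\ref{dual}) with $w=z$, form
\begin{align}
\mu_i^\lambda(x_i)\propto e^{-\eta[F_{i,t}(x_i,z)+\langle\lambda,\psi_i(x_i)\rangle]},\label{mu}
\end{align}
and round this profile to a decision (Lemma \ref{l2}). With $\pi_0$ uniform on the experts, the Gibbs distribution and its potential are
\begin{align}
\pi_t(de)\propto e^{-\eta\Psi_t(e)}\pi_0(de),\qquad \Phi_t=-\frac1\eta\ln\int e^{-\eta\Psi_t}\,d\pi_0.\label{gibbs}
\end{align}

Following an expert is cheap, but sampling from $\pi_t$ is expensive. Algorithm \ref{alg} therefore keeps a small sample for a long block of steps. It also runs a copy of itself with a shorter horizon, which no expert can outperform by much during that block. Its parameters are
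\begin{align}
\epsilon(S)=\max\{S^{-1/2},(BS)^{-1/D},\delta\},\quad m=\lceil(2C\ln T)^2\rceil,\quad M=\lceil100m^2\ln T\rceil,\label{par}
\end{align}
where $C$ is a large constant. In this subsection, $D=d/2$ and $\delta=N^{-2}$.

\begin{algorithm}
\caption{Recursive Sampled Hedge at Level $j$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Set $S=m^j$ and $\eta=1/(S\epsilon(S))$. If $j=0$, play any point of $Y$ and stop. Otherwise, split the $S$ steps into $m$ blocks of length $\tau=S/m$.
\STATE In every block, run a fresh copy of level $j-1$, and denote its proposals by $y_t$. In block $1$, play these proposals.
\STATE Divide blocks $2,\dots,m$ into two classes by parity. Each class numbers its own steps and computes scores from its own losses only.
\STATE \textbf{Iterations:} For a block consisting of steps $s+1,\dots,s+\tau$ of its class:
\STATE \quad During the preceding block, draw independent experts $e_1,\dots,e_M$ approximately from $\pi_s$.
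\STATE \quad Before step $t+1$, compute
\[
W_{0,t}=\frac1m\exp\Big(-\eta\sum_{s<r\le t}f_r(y_r)\Big),\qquad
W_{l,t}=\frac1Me^{-\eta(\Psi_t(e_l)-\Psi_s(e_l))},\quad l\in[M].
\]
\STATE \quad Agent $1$ draws $l$ with probability proportional to $W_{l,t}$ and broadcasts it. Play $y_{t+1}$ if $l=0$, and follow $e_l$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm \ref{alg} can be implemented with $b$ bits per link per round so that
\begin{align}
\E(\mathcal R_T^s)=\tO\Big(\sqrt{\Delta T}+T(bT)^{-2/d}+\frac T{N^2}\Big).\label{b1}
\end{align}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
The last term is at most $\sqrt T$ when $N\ge T^{1/4}$. If also $d\le4$, the bound is $\tO(\sqrt{\Delta T})$ even for $b=1$. This is the rate that online gradient descent \cite{Zinkevich} gives for convex losses, with each gradient computed by $O(1)$ calls.
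\end{remark}

For the dynamic regret, define the per-agent path variation $V_T=\frac1N\sum_{t<T}\sum_i\|x_{i,t+1}^*-x_{i,t}^*\|$.

\begin{corollary}\label{c1}
Let $\rho(w)=\sqrt{\Delta w}+w(bw)^{-2/d}+w/N^2$. Under Assumptions \ref{a1} and \ref{a2}, one algorithm has expected static regret $\tO(\rho(w))$ on every interval of $w$ rounds, for all $w\in[T]$. Without knowing $V_T$, it satisfies
\begin{align}
\E(\mathcal R_T^d)=\tO\Big(\min_{w\in[T]}\Big\{\frac Tw\rho(w)+wV_T\Big\}\Big).\label{dyn}
\end{align}
\end{corollary}
\begin{proof}
Start a copy of Algorithm \ref{alg} on each dyadic interval of steps. Only $O(\log T)$ copies are active at once, and two evaluations of network sums give the loss of each proposal. Agent $1$ combines the copies by the method of \cite{DGS}. For bounded losses, its expected loss on each dyadic interval $I$ exceeds that of the copy for $I$ by $O(\sqrt{|I|}\log T)$. Every interval is a disjoint union of $O(\log T)$ dyadic intervals, so the proof of Lemma \ref{l1} gives the first claim.

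Next, cut $[T]$ into intervals of length at most $w$, and compare on each with its first minimizer. Since $|f_t(u)-f_t(u')|\le\frac2N\sum_i\|u_i-u_i'\|$, this replacement costs at most $2wV_T$.
\end{proof}

\begin{remark}
For $d\le4$, bounded $\Delta$ and $N\ge T^{1/4}$, the bound (\ref{dyn}) is $\tO(\sqrt T+T^{2/3}V_T^{1/3})$. Unlike the bounds in \cite{LYX}, it has no gradient variation term. Its dependence on $V_T$ is not claimed to be optimal.
\end{remark}

\subsection{The Case with Few Agents}

For fixed $N$, the term $T/N^2$ is linear in $T$, so different experts are needed. An expert is now a joint decision $x\in Y$, of which each agent stores its own component. Its score is $\Psi_t(x)=\sum_{r\le t}f_r(x)$, and following it means playing it. In (\ref{par}), take $D=d$ and $\delta=0$.

\begin{theorem}\label{t2}
Let $N$ be fixed. Under Assumptions \ref{a1} and \ref{a3}, Algorithm \ref{alg} with these experts can be implemented with $b$ bits per link per round so that
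\begin{align}
\E(\mathcal R_T^s)=\tO\big(\sqrt T+T(bT)^{-1/d}\big).\label{b2}
\end{align}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{corollary}
In the setting of Theorem \ref{t2}, the conclusions of Corollary \ref{c1} hold with $\rho(w)=\sqrt w+w(bw)^{-1/d}$.
\end{corollary}
\begin{proof}
Use the new experts in the proof of Corollary \ref{c1}.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{t3}
Consider algorithms with $b$ bits per link per round, possibly with shared randomness. Consider instances satisfying Assumption \ref{a1} with $n_i=d$, convex $X_i$, and every $\psi_i$ the identity.
\begin{enumerate}
\item If $3\le\Delta\le\min\{N/3,T\}$, there is a tree with $N$ nodes and diameter $\Delta$ on which every algorithm has $\E(\mathcal R_T^s)=\Omega(\sqrt{\Delta T}+T(bT)^{-2/d})$ for some instance.
\item If $N\ge2$ is fixed, then on any sequence of graphs every algorithm has $\E(\mathcal R_T^s)=\Omega(\sqrt T+T(bT)^{-1/d})$ for some instance.
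\end{enumerate}
The terms containing $b$ are forced by time-invariant losses.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
The bandwidth terms thus remain when all path and gradient variations vanish, and adversarial variation does not increase them beyond logarithmic factors. Up to such factors and for bounded diameter, regret $\sqrt T$ requires a bit rate of $\max\{1,T^{d/4-1}\}$ for many agents and $\max\{1,T^{d/2-1}\}$ for few agents, and these rates suffice. Part 1 concerns the worst graph of a given diameter.
\end{remark}

\section{An Illustrative Example}

Consider the target surrounding task of \cite{LYX}, where $x_i$ is a position and $\nu$ is the centroid. Let $X_i$ exclude obstacles, and let
\[
f_{i,t}(x_i,z)=\chi(\|x_i-p_{i,t}\|^2)+\chi(\|z-p_{0,t}\|^2)+\chi\big((\|x_i-z\|^2-r^2)^2\big).
\]
Here $p_{i,t}$ is an intruder, $p_{0,t}$ is the target, and $\chi(s)=1-e^{-s}$. The last term asks the robots to form a ring of radius $r$ around their centroid. These nonconvex losses satisfy Assumption \ref{a1} after scaling, for arbitrary motions of the intruders and the target.

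For one-bit links and bounded diameter, the theorems give the following minimax exponents of $T$.
\begin{center}
\begin{tabular}{l|cccccc}
$d$ & 1 & 2 & 3 & 4 & 5 & 6\\\hline
$N\ge T^{1/4}$ & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $3/5$ & $2/3$\\
fixed $N\ge2$ & $1/2$ & $1/2$ & $2/3$ & $3/4$ & $4/5$ & $5/6$
\end{tabular}
\end{center}
In the plane, both regimes have regret $\tO(\sqrt T)$. In space, a large swarm keeps this rate, while the best guarantee for a small team over all smooth losses has exponent $2/3$.

\section{Conclusion}

This paper determined, up to logarithmic factors, the minimax static regret of nonconvex online aggregative optimization over finite-rate links, for large populations and for fixed teams. With short messages, convexity can be dropped without changing the exponent exactly when $d\le4$ and $d\le2$, respectively. The algorithms use the whole revealed local loss, and their local computation is exponential in the local dimension. The exact rate for slowly growing $N$ and the optimal dependence on the path variation remain open.

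\section*{Appendix}

The upper bounds are trivial if $m>T$. So assume that $m\le T$, and hence that $T$ exceeds a large constant. All horizons below satisfy $S\le T^2$, and $1/S\le\eta\le S^{-1/2}$ by (\ref{par}). Transmitted numbers are polynomially bounded and are rounded to within a sufficiently large negative power of $NT$. Write
\[
F_{s:t}=\sum_{s<r\le t}f_r,\qquad h=(\eta S)^{-1/2}\le1,\qquad \mathcal C=h\mathbb Z^d\cap[-6,6]^d,
\]
so that $|\mathcal C|=O((\eta S)^{d/2})$.

A family of experts with $\Psi_0=0$ is of \emph{type} $(D,\delta)$ if the following hold for all $s\le t\le S$ and all experts $e$.
\begin{enumerate}
\item[(P1)] Score increments are $O(1)$ in absolute value, and $\Psi_t(e)-\Psi_s(e)\ge\min_YF_{s:t}-O(\delta)(t-s)$.
\item[(P2)] $\Phi_t\le\min_YF_{0:t}+O(\log T)/\eta$.
\item[(P3)] After step $t$, $\tO(1)$ calls suffice to compute $\Psi_t(e)$ within $1$, and to draw $x\in Y$ such that, whatever $f_{t+1}$ is,
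\[
\E f_{t+1}(x)\le\Psi_{t+1}(e)-\Psi_t(e)+O(\eta+\delta).
\]
\item[(P4)] After step $t$, $\tO(1+(\eta S)^D/B)$ calls suffice to draw an expert whose law is within total variation distance $1/(6T)$ of $\pi_t$.
\end{enumerate}

\subsection{Proof of Theorem \ref{t1}}

Four lemmas are needed. The first is the analysis of Algorithm \ref{alg}.

\begin{lemma}\label{l1}
Suppose that the experts are of type $(D,\delta)$ and that a call takes $\Delta_0$ rounds. Then Algorithm \ref{alg} can be implemented so that
\[
\E(\mathcal R_T^s)=\tO\big(\sqrt{\Delta_0T}+T(BT/\Delta_0)^{-1/D}+T\delta\big).
\]
\end{lemma}
\begin{proof}
Call a run of horizon $S$ \emph{good} if its regret against $Y$ is at most $CS\epsilon(S)\ln T$ on every prefix. Level $0$ is always good. We show that the probability that a run is not good while all its direct subruns are good is at most $2T^{-4}$.

\emph{Gains are bounded above.} The function $\sqrt S\,\epsilon(S)$ is nondecreasing; for $D<2$, note that the first term of $\epsilon(S)$ dominates the second. Hence
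\begin{align}
\eta\cdot C\tau\epsilon(\tau)\ln T\le\frac{C\ln T}{\sqrt m}\le\frac12,\qquad \eta\delta\tau\le\frac1m.\label{small}
\end{align}
Fix a block with steps $s+1,\dots,s+\tau$, and condition on its subrun, assumed good. For $t$ in the block, put
\[
L_t=\sum_{s<r\le t}f_r(y_r),\qquad g_t(e)=L_t-\Psi_t(e)+\Psi_s(e).
\]
By (P1) and (\ref{small}), $\eta g_t(e)\le1$ for every expert, provided $C$ is large. Thus $e^{\eta g_t}$ lies between $0$ and $\exp(1)$. By (\ref{gibbs}), its mean under $\pi_s$ is $e^{\eta(L_t-\Phi_t+\Phi_s)}$.

\emph{A small sample suffices.} The experts $e_l$ are independent of the subrun, because the losses are fixed and the feedback does not depend on the actions. By (P4), sampling changes the mean of $e^{\eta g_t}$ by less than $1/(2m)$. By Hoeffding's inequality, the sample average falls short by a further $1/(2m)$ with probability at most $T^{-6}$. Otherwise
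\[
\frac1m+\frac1M\sum_{l=1}^Me^{\eta g_t(e_l)}\ge e^{\eta(L_t-\Phi_t+\Phi_s)},
\]
which is the same as
\begin{align}
\sum_{l=0}^MW_{l,t}\ge e^{-\eta(\Phi_t-\Phi_s)}.\label{weights}
\end{align}
A union bound over the $S\le T^2$ steps costs $T^{-4}$.

\emph{Regret of the run.} At step $r$, assign loss $f_r(y_r)$ to index $0$ and loss $\Psi_r(e_l)-\Psi_{r-1}(e_l)$ to index $l$. Let $\bar\ell_r$ be their average under the weights $W_{l,r-1}$. These losses are $O(1)$, so Hoeffding's lemma gives
\[
\ln\sum_lW_{l,r}-\ln\sum_lW_{l,r-1}\le-\eta\bar\ell_r+O(\eta^2).
\]
The initial total weight is $1+1/m$. With (\ref{weights}), this yields
\begin{align}
\sum_{s<r\le t}\bar\ell_r\le\Phi_t-\Phi_s+\frac1{m\eta}+O(\eta\tau).\label{block}
\end{align}
Errors of $O(1)$ in the cumulative losses change the selection law by $O(\eta)$. By (P3), the expected loss at step $r$, given the past and $y_r$, is therefore at most $\bar\ell_r+O(\eta+\delta)$. By Azuma's inequality, the realized loss exceeds the sum of these conditional expectations by $O(\sqrt{S\log T})$ on all prefixes, except with probability $T^{-4}$.

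Sum (\ref{block}) within each parity class, where $\Phi$ telescopes, and apply (P2). Block $1$ contributes regret at most $1/\eta$ by (\ref{small}). The regret on every prefix is then
\[
O\big(\eta^{-1}\log T+\eta S+\delta S+\sqrt{S\log T}\big)=O(S\epsilon(S)\log T).
\]
The implied constant does not depend on $C$, $m$ or $j$. Choosing $C$ larger than it makes the run good.

For $S_0\le T$ steps, use the least $j$ with $m^j\ge S_0$. There are at most $2T^2$ runs in the recursion, so the top run is good with probability at least $1-4T^{-2}$. Its expected regret is $\tO(S_0\epsilon(S_0))$.

\emph{Communication.} Since $(\eta S)^D=\epsilon(S)^{-D}\le BS$, one sample takes $\tO(S)=\tO(\tau)$ calls. The $M$ samples are spread over $\tau$ steps, and $O(\log T)$ levels are active. With (P3), this gives $\tO(1)$ calls per step, which take $\beta=\tO(\Delta_0)$ rounds.

If $\beta>T$, the claim is trivial. Otherwise, group the rounds into batches of length $\beta$, and run separate copies on the odd and even batches. A copy holds its decision during its own batch and uses the batch average as its loss. It makes its calls during the other copy's batch. The first and last batches cost $O(\beta)$. The total regret is $\tO(T\epsilon(T/\beta))$, as required.
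\end{proof}

\begin{lemma}\label{l2}
Under Assumption \ref{a2}, one call turns a mixed profile $\mu$ into a random $x\in Y$ such that every loss $f$ obeying Assumption \ref{a1} satisfies
\[
\E f(x)\le f(\mu,\nu(\mu))+O(N^{-2}).
\]
\end{lemma}
\begin{proof}
The mixed profiles of $k$ agents with a prescribed value of $\sum_i\E_{\mu_i}\psi_i$ form a polytope defined by $k+d$ equations and nonnegativity. A vertex has at most $k+d$ positive entries. So at most $d$ agents are \emph{undecided}, meaning that they have more than one atom, and each has at most $d+1$ atoms. Every profile is the mean of a random vertex of its polytope.

Process the tree from the leaves. Each node applies this random replacement to itself and the undecided agents reported by its children. It reports those still undecided to its parent, listing their probabilities and $\psi$-values. This takes $O(1)$ numbers per edge. The result is a profile $\mu'$ with $\E\mu'=\mu$, with $\nu(\mu')=\nu(\mu)$, and with at most $d$ undecided agents. Rounding the transmitted numbers to within $N^{-4}$ perturbs these two identities by $O(N^{-2})$. The root samples the undecided agents independently, and the decisions are passed back down.

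Condition on $\mu'$. Put $z=\nu(\mu')$ and $v(x)=\frac1N\sum_i\nabla_2f_i(x_i,z)$. Smoothness gives
\[
f(x)\le\frac1N\sum_if_i(x_i,z)+\langle v(x),\nu(x)-z\rangle+\tfrac12\|\nu(x)-z\|^2.
\]
Both $\nu(x)-z$ and $v(x)-\E[v(x)\mid\mu']$ have mean zero and norm $O(1/N)$. The last two terms therefore have mean $O(N^{-2})$. Averaging over $\mu'$ finishes the proof, since $f(\mu',z)$ is linear in $\mu'$ and Lipschitz in $z$.
\end{proof}

\begin{lemma}\label{l3}
Let $g:\R^d\to\R$ and $z,p\in\R^d$. Put $c^*=z-p/(2S)$ and
\[
\Gamma(c)=\sup_w\{g(w)-S\|w-c\|^2\}+S\|z-c\|^2-g(z),\qquad R(v)=g(z+v)-g(z)-\langle p,v\rangle.
\]
Then $\Gamma\ge0$. If $R(v)\le\frac S2\|v\|^2$ for all $v$, then $\Gamma(c)\le2S\|c-c^*\|^2$. If $R(v)\ge-\frac S2\|v\|^2$ for all $v$, then $\Gamma(c)\ge\frac23S\|c-c^*\|^2$.
\end{lemma}
\begin{proof}
Substituting $w=z+v$ gives $\Gamma(c)=\sup_v\{R(v)+2S\langle c-c^*,v\rangle-S\|v\|^2\}$. Take $v=0$ for the first claim. For the others, insert the bound on $R$ and maximize the quadratic.
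\end{proof}

\begin{lemma}\label{l4}
Let $\phi$ be convex on $Z$. Suppose that a query at $z$ returns $(v,g)$ with $|v-\phi(z)|\le1$ and $\phi(z')\ge\phi(z)-1+\langle g,z'-z\rangle$ for all $z'\in Z$. Then $2dJ$ queries determine a function $q\ge0$ and a set $P$ such that
\[
q\ge e^{-\phi}\text{ on }Z\setminus P,\qquad\int_Zq\le O(J)\int_Ze^{-\phi},\qquad\vol(P)\le2^d(1-\kappa)^J,
\]
where $\kappa>0$ depends only on $d$.
\end{lemma}
\begin{proof}
Let $P_0=Z$. By John's theorem, $P_j$ contains an ellipsoid $o+E$, with $E$ centered at the origin and $\vol(E)\ge d^{-d}\vol(P_j)$. Query the $2d$ endpoints of the axes of $o+E/2$. Let $z_j$ have the largest reported value $v_j$, with reported slope $g_j$. Put $P_{j+1}=\{z\in P_j:\langle g_j,z-z_j\rangle\le0\}$. If $g_j=0$, put $P_{j+1}=\emptyset$ and stop.

On $P_j\setminus P_{j+1}$ one has $\phi\ge v_j-2$. This set contains half of $z_j+E/2\subseteq P_j$, so it is at least a fraction $\kappa=(2d)^{-d}/2$ of $P_j$. On the convex hull of the queried points, $\phi\le v_j+1$ by convexity. That hull has volume $\Omega(\vol(P_j))$, so $e^{-v_j}\vol(P_j)=O(\int_Ze^{-\phi})$. Let $q=e^{2-v_j}$ on $P_j\setminus P_{j+1}$ for each $j<J$. Let $P$ be the last set constructed, and put $q=0$ there.
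\end{proof}

{\bf Proof of Theorem \ref{t1}:} By Lemma \ref{l1} with $B=b\Delta$ and $\Delta_0=\tO(\Delta)$, it suffices to show that the experts $z\in Z$ are of type $(d/2,N^{-2})$.

\emph{Properties (P1) and (P2).} Fix $z$, and let $\ell_r(\mu)=f_r(\mu,z)+\|\nu(\mu)-z\|$. Then
\[
\Psi_t(z)=\min_\mu\Big\{\sum_{r\le t}\ell_r(\mu)+\KL(\mu)/\eta\Big\},\qquad \ell_r(\mu)\ge f_r(\mu,\nu(\mu)).
\]
Since $|\ell_r|=O(1)$, the score increments are $O(1)$. Also $\Psi_t(z)-\Psi_s(z)\ge\min_\mu\sum_{s<r\le t}\ell_r(\mu)$, so Lemma \ref{l2} gives (P1).

Taking $\mu$ concentrated at $u\in Y$ gives $\Psi_t(z)\le F_{0:t}(u)+2S\|z-\nu(u)\|+O(\log T)/\eta$. The points within $1/S$ of $\nu(u)$ have prior mass $\Omega(S^{-d})$, which gives (P2).

\emph{Concave subproblems.} The map $(s_k)\mapsto-\eta^{-1}\ln\sum_ke^{-\eta s_k}$ is concave and nondecreasing, and it commutes with adding a constant to all $s_k$. Each $F_{i,t}(x_i,w)-\frac S2\|w\|^2$ is concave in $w$. Hence $A_t(w,\lambda)-\frac S2\|w\|^2$ is jointly concave. Moreover, $A_t$ is $S$-Lipschitz in $w$ and $\sqrt d$-Lipschitz in $\lambda$.

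In fixed dimension, the center-of-gravity method maximizes a concave function to within $\xi$ using $O(\log(\mathrm{range}/\xi))$ values and gradients \cite[Sec.~2.1]{Bubeck}. Rounding is harmless: with gradient error $\xi/\mathrm{diameter}$, a cut removes only points that beat the query by at most $\xi$. Each concave problem below is therefore solved to inverse-polynomial accuracy by $O(\log T)$ successive sums of $O(1)$ numbers. In particular, (\ref{dual}) evaluates $\Psi_t(z)$. For $t=0$, nothing needs computing. Since $\Psi_t$ is $2S$-Lipschitz, an expert may be rounded before it is broadcast.

\emph{Property (P3).} Let $\lambda$ be $\eta$-optimal in (\ref{dual}) with $w=z$. For any $\mu$, put $\sigma=\frac1N\sum_i\|\mu_i-\mu_i^\lambda\|_1$. By $\|\lambda\|\le t$, (\ref{mu}), and the inequalities of Pinsker and Jensen,
\[
\sum_{r\le t}\ell_r(\mu)+\frac{\KL(\mu)}\eta\ge A_t(z,\lambda)-\langle\lambda,z\rangle+\frac{\KL(\mu\|\mu^\lambda)}\eta\ge\Psi_t(z)-\eta+\frac{\sigma^2}{2\eta}.
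\]
Add $\ell_{t+1}(\mu)\ge\ell_{t+1}(\mu^\lambda)-(1+\sqrt d)\sigma$ and minimize over $\mu$. This gives $\Psi_{t+1}(z)\ge\Psi_t(z)+\ell_{t+1}(\mu^\lambda)-O(\eta)$. Rounding $\mu^\lambda$ by Lemma \ref{l2} proves (P3).

\emph{Property (P4).} The score is not convex, but it is close to the minimum of few convex functions. For $c\in\mathcal C$, define
\[
\Psi^c(z)=S\|z-c\|^2+\sup_w\{H_t(w,z)-S\|w-c\|^2\}.
\]
By (\ref{dual}), $H_t(w,\cdot)$ is convex, and hence so is $\Psi^c$.

Fix $z\in Z$, and let $\mu$ attain $H_t(z,z)$. Let $p$ be the gradient of $w\mapsto\sum_{r\le t}f_r(\mu,w)$ at $z$, so that $\|p\|\le S$. Using this $\mu$ in (\ref{H}) gives
\[
H_t(w,z)\le H_t(z,z)+\langle p,w-z\rangle+\tfrac S2\|w-z\|^2.
\]
Apply Lemma \ref{l3} to $H_t(\cdot,z)$. Some $c\in\mathcal C$ has $\|c-c^*\|^2\le dh^2/4$, so
\begin{align}
\Psi_t(z)\le\min_{c\in\mathcal C}\Psi^c(z)\le\Psi_t(z)+d/\eta.\label{mix}
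\end{align}

The queries of Lemma \ref{l4} are available for $\phi=\eta\Psi^c$. Indeed,
\[
\Psi^c(z)=S\|z-c\|^2+\max_{\|w-c\|\le1,\ \|\lambda\|\le t}\{A_t(w,\lambda)-S\|w-c\|^2-\langle\lambda,z\rangle\},
\]
where the restriction on $w$ is justified by the $S$-Lipschitz property. This is a concave problem in dimension $2d$. Holding a $1$-optimal pair $(w,\lambda)$ fixed shows that
\[
\Psi^c(z')\ge\Psi^c(z)-1+\langle2S(z-c)-\lambda,z'-z\rangle\quad\text{for all }z'.
\]

Apply Lemma \ref{l4} to all $c\in\mathcal C$ in parallel, with $J$ a large multiple of $\log T$. This takes $\tO(1+|\mathcal C|/B)$ calls and produces public functions $q_c$ and sets $P_c$. Put $q=e^d\sum_cq_c$ and $U=\bigcup_cP_c$. By (\ref{mix}),
\[
q\ge e^{-\eta\Psi_t}\text{ on }Z\setminus U,\qquad\int_Zq\le O(J|\mathcal C|)\int_Ze^{-\eta\Psi_t}.
\]
Since $\eta\Psi_t$ is $2T$-Lipschitz, $\pi_t$ has density $O(T^d)$. The choice of $J$ thus ensures $\pi_t(U)\le T^{-3}$.

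Agent $1$ now draws $O(J|\mathcal C|\log T)$ points with density proportional to $q$, and the network evaluates their scores in parallel. Each point is accepted with probability $\min\{1,e^{-\eta\Psi_t}/q\}$, and the first accepted point is returned. A trial succeeds with probability $\Omega(1/(J|\mathcal C|))$, so all trials fail with probability at most $T^{-3}$; in that case, any point is returned. An accepted point has density proportional to $\min\{q,e^{-\eta\Psi_t}\}$. Including numerical errors, the output is within $O(T^{-3})$ of $\pi_t$. The cost is again $\tO(1+|\mathcal C|/B)$ calls, which proves (P4) with $D=d/2$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t2}}

For the experts $x\in Y$, properties (P1)--(P3) hold with $\delta=0$. Indeed, $\ln|Y|=O(\log T)$, and a score is computed by summing first the $\psi_i(x_i)$ and then the $F_{i,t}(x_i,\nu(x))$. By Lemma \ref{l1} with $B=b$, it remains to prove (P4) with $D=d$. This is done by comparing $\pi_t$ with a mixture of product distributions.

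Let $\tilde F_i(x_i,c)=\sup_w\{F_{i,t}(x_i,w)-S\|w-c\|^2\}$. Let $\Theta$ be the set of $\theta=(c_i,a_i)_{i\in[N]}\in\mathcal C^{2N}$ with $\sum_ia_i=\sum_ic_i$. With $\bar c=\frac1N\sum_ic_i$, define
\[
G(x,\theta)=\frac1N\sum_i\Big[\tilde F_i(x_i,c_i)+S\|\psi_i(x_i)-a_i\|^2+S\|c_i-\bar c\|^2\Big],\qquad q(x)=\sum_{\theta\in\Theta}e^{-\eta G(x,\theta)}.
\]

\begin{lemma}\label{l5}
There is $C_1=C_1(N,d)$ such that $e^{-3d}\le q(x)e^{\eta\Psi_t(x)}\le C_1$ for all $x\in Y$.
\end{lemma}
\begin{proof}
Put $z=\nu(x)$ and $a_i^*=\psi_i(x_i)-z+\bar c$. The vectors $\psi_i(x_i)-a_i$ have mean $z-\bar c$. Splitting mean squares into squared means and variances gives
\[
\frac1N\sum_i\big[\|\psi_i(x_i)-a_i\|^2+\|c_i-\bar c\|^2\big]=\frac1N\sum_i\big[\|z-c_i\|^2+\|a_i-a_i^*\|^2\big].
\]
Let $\Gamma_i$ and $c_i^*$ be given by Lemma \ref{l3} for $g=F_{i,t}(x_i,\cdot)$ and $p=\nabla g(z)$. Then
\begin{align}
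G(x,\theta)-\Psi_t(x)=\frac1N\sum_i\big[\Gamma_i(c_i)+S\|a_i-a_i^*\|^2\big],\label{gap}
\end{align}
and both bounds of that lemma apply.

For the lower estimate, round each $c_i^*\in[-\frac32,\frac32]^d$ to a grid point $c_i$. Then $\sum_ia_i^*=\sum_ic_i\in h\mathbb Z^d$. So the coordinates of the $a_i^*$ can be rounded up or down to $h\mathbb Z$ while preserving their sum. The resulting $\theta$ lies in $\Theta$, and (\ref{gap}) is at most $3Sdh^2=3d/\eta$.

For the upper estimate, $\eta$ times (\ref{gap}) is at least
\[
\frac2{3Nh^2}\sum_i\big(\|c_i-c_i^*\|^2+\|a_i-a_i^*\|^2\big).
\]
Drop the constraint defining $\Theta$ from the sum of the resulting exponentials. Sum first over the $a_i\in h\mathbb Z^d$ and then over the $c_i\in h\mathbb Z^d$. Each of the $2Nd$ Gaussian sums is $O(\sqrt N)$, wherever it is centered.
\end{proof}

To sample in proportion to $q$, each agent broadcasts the table
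\[
\ln\sum_{x_i\in Y_i}\exp\Big(-\frac\eta N\big[\tilde F_i(x_i,c)+S\|\psi_i(x_i)-a\|^2\big]\Big),\qquad(c,a)\in\mathcal C^2.
\]
The tables have $O((\eta S)^d)$ entries. They determine the marginal of $\theta$ under the joint law proportional to $e^{-\eta G}$. Agent $1$ draws $\theta$ and broadcasts it. Given $\theta$, the $x_i$ are independent and are drawn locally.

The agents then broadcast $\psi_i(x_i)$ and $(\tilde F_i(x_i,c))_{c\in\mathcal C}$, which determine $q(x)$, and they compute $\Psi_t(x)$. They accept $x$ with probability $e^{-3d}e^{-\eta\Psi_t(x)}/q(x)$. By Lemma \ref{l5}, this lies in $[e^{-3d}/C_1,1]$, and an accepted point has law $\pi_t$. Thus $O(\log T)$ trials give total variation error $O(T^{-3})$, including rounding. This proves (P4). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t3}}

The following result is used \cite{KS,Razborov}. If two parties hold sets $A,A'\subseteq[K]$, then deciding whether they intersect with error probability at most $1/3$ requires $\Omega(K)$ bits, even with shared randomness.

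For $k\in\{d,2d\}$, choose points $p_1,\dots,p_K\in[0,1]^k$ at mutual distance at least $2r$, where $r=\Theta(K^{-1/k})$ and $r\le1$. Put
\[
\phi_A(v)=-\frac{r^2}8\sum_{j\in A}\Big(1-\frac{\|v-p_j\|^2}{r^2}\Big)_+^2.
\]
The bumps have disjoint interiors, so $\phi_A$ and its gradient are $1$-Lipschitz. If $A$ and $A'$ intersect, the minimum of $\phi_A+\phi_{A'}$ is $-r^2/4$. Outside the bumps indexed by $A\cap A'$, this sum is at least $-r^2/8$.

\emph{Instances for part 1.} Take a path with $\Delta-1$ nodes. Attach the other agents as leaves to its two ends, at least $\lceil N/3\rceil$ at each. Let $k=d$ and $X_i=[0,1]^d$. Give the loss $\phi_A(z)$ to $\lceil N/3\rceil$ left leaves, the loss $\phi_{A'}(z)$ to equally many right leaves, and zero loss to all others. Put $\xi(x)=\nu(x)$. The two parties simulate the two sides of a path edge.

\emph{Instances for part 2.} Let $k=2d$ and $X_1=X_2=[0,1]^d$. Every other agent has $X_i=\{0\}$ and zero loss. Put
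\[
f_{1,t}(x_1,z)=N^{-2}\phi_A(x_1,Nz-x_1),\qquad f_{2,t}(x_2,z)=N^{-2}\phi_{A'}(Nz-x_2,x_2),
\]
and $\xi(x)=(x_1,x_2)$. One party simulates agent $1$, and the other simulates the rest.

\emph{The reduction.} Both constructions satisfy Assumption \ref{a1}. In both, $f_t(x)=\omega(\phi_A+\phi_{A'})(\xi(x))$, with $\omega\ge1/3$ and $\omega=N^{-3}$, respectively. Simulating $T$ rounds takes $O(bT)$ bits.

Suppose that an algorithm has expected regret at most $\omega r^2T/32$ on all these instances. The parties simulate it and pick a uniformly random round $t$. The regret in each round is nonnegative. So if the sets intersect, Markov's inequality puts $\xi(x_t)$ in a common bump with probability at least $3/4$.

Using $O(\log K)$ more bits, the parties compute $\xi(x_t)$ within distance $r$. They then exchange membership bits for the $O(1)$ centers within $2r$ of this estimate, and report an intersection only if they find one. This decides intersection with $O(bT+\log K)$ bits, which is impossible when $K$ is a large constant multiple of $bT$. Hence some instance has expected regret $\Omega(\omega T(bT)^{-2/k})$. This gives the bandwidth terms in both parts.

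\emph{The square-root terms.} These follow from the usual random-sign argument. Let $z^{(1)}$ denote the first coordinate of $z$. For part 2, take $X_i=Z$ and $f_{i,t}=\sigma_tz^{(1)}$, with independent uniform signs $\sigma_t$. Every algorithm has expected loss zero, while the best fixed decision has expected loss $-\E|\sum_t\sigma_t|=-\Omega(\sqrt T)$.

For part 1, let the right leaves have $X_i=Z$, and let all other agents have $X_i=\{0\}$. In the $j$th complete block of $\Delta$ rounds, give each left leaf the loss $\sigma_jz^{(1)}$. All other losses vanish. No information about $\sigma_j$ reaches a right leaf before that block ends, so the expected loss is zero. The best fixed decision has expected loss at most
\[
-\frac\Delta9\,\E\Big|\sum_{j\le\lfloor T/\Delta\rfloor}\sigma_j\Big|=-\Omega(\sqrt{\Delta T}).
\]
In each part, some sign sequence attains the average. The larger of the two lower bounds is at least half their sum, which completes the proof. \hfill$\blacksquare$

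\begin{thebibliography}{99}
\bibitem{LYX} X. Li, X. Yi, and L. Xie, ``Distributed online convex optimization with an aggregative variable,'' arXiv:2007.06844, 2020.
\bibitem{LXH} X. Li, L. Xie, and Y. Hong, ``Distributed aggregative optimization over multi-agent networks,'' arXiv:2005.13436, 2020.
\bibitem{CL} Z. Chen and S. Liang, ``Distributed aggregative optimization with quantization communication,'' arXiv:2201.01969, 2022.
\bibitem{WY} T. Wang and P. Yi, ``Distributed projection-free algorithm for constrained aggregative optimization,'' arXiv:2207.11885, 2022.
\bibitem{Liu} J. Liu, S. Chen, S. Cai, and C. Xu, ``Accelerated distributed aggregative optimization,'' arXiv:2304.08051, 2023.
\bibitem{CCN} G. Carnevale, A. Camisa, and G. Notarstefano, ``Distributed online aggregative optimization for dynamic multi-robot coordination,'' arXiv:2104.09847, 2021.
\bibitem{CMN} G. Carnevale, N. Mimmo, and G. Notarstefano, ``Nonconvex distributed feedback optimization for aggregative cooperative robotics,'' \emph{Automatica}, 2024.
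\bibitem{AE} J.-P. Aubin and I. Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, 1976.
\bibitem{Wang} M. Wang, ``Vanishing price of decentralization in large coordinative nonconvex optimization,'' \emph{SIAM J. Optim.}, 2017.
\bibitem{Bonnans} J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, ``Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution,'' \emph{SIAM J. Optim.}, 2023.
\bibitem{CKRW} R. Cummings, M. Kearns, A. Roth, and Z. S. Wu, ``Privacy and truthful equilibrium selection for aggregative games,'' in \emph{Proc. WINE}, 2015.
\bibitem{Krichene} W. Krichene, M. Balandat, C. Tomlin, and A. Bayen, ``The Hedge algorithm on a continuum,'' in \emph{Proc. ICML}, 2015.
\bibitem{SN} A. S. Suggala and P. Netrapalli, ``Online non-convex learning: Following the perturbed leader is optimal,'' in \emph{Proc. ALT}, 2020.
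\bibitem{Heliou} A. H\'eliou, M. Martin, P. Mertikopoulos, and T. Rahier, ``Online non-convex optimization with imperfect feedback,'' arXiv:2010.08496, 2020.
\bibitem{KLR} V. Kanade, Z. Liu, and B. Radunovi\'c, ``Distributed non-stochastic experts,'' in \emph{Proc. NIPS}, 2012.
\bibitem{VWW} S. S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' in \emph{Proc. SODA}, 2020.
\bibitem{Ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' in \emph{Proc. STOC}, 2024.
\bibitem{KSU} R. Kleinberg, A. Slivkins, and E. Upfal, ``Multi-armed bandits in metric spaces,'' in \emph{Proc. STOC}, 2008.
\bibitem{PZ} B. Peng and F. Zhang, ``Online prediction in sub-linear space,'' in \emph{Proc. SODA}, 2023.
\bibitem{WO} M. J. Weinberger and E. Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, 2002.
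\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``A remark on regularization in Hilbert spaces,'' \emph{Israel J. Math.}, 1986.
\bibitem{Vavasis} S. A. Vavasis, ``Approximation algorithms for indefinite quadratic programming,'' \emph{Math. Program.}, 1992.
\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, ``Query lower bounds for log-concave sampling,'' in \emph{Proc. FOCS}, 2023.
\bibitem{Zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{DGS} A. Daniely, A. Gonen, and S. Shalev-Shwartz, ``Strongly adaptive online learning,'' in \emph{Proc. ICML}, 2015.
\bibitem{Bubeck} S. Bubeck, ``Convex optimization: Algorithms and complexity,'' \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{KS} B. Kalyanasundaram and G. Schnitger, ``The probabilistic communication complexity of set intersection,'' \emph{SIAM J. Discrete Math.}, 1992.
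\bibitem{Razborov} A. A. Razborov, ``On the distributional complexity of disjointness,'' \emph{Theoret. Comput. Sci.}, 1992.
\end{thebibliography}

\end{document}
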